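\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}

\title{Quorum Errors of Shared Evaluator Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregate disambiguation system certifies, one resolution at a time, that a panel of $K$ evaluators disagrees with a declared population with probability at most $\delta$. We ask what these certificates imply jointly when one panel decides $A$ resolutions. Evaluators are i.i.d., but the votes of a single evaluator may have any joint law. A quorum error occurs when the misdecided resolutions contain a member of a fixed family of pairwise intersecting sets, such as the strict majorities. Marginal bounds alone allow this event to be certain with $A=O(\delta^{-2})$. For a fixed voting threshold and fixed $\delta\in(0,1/2)$, we prove that its worst-case probability tends to $\delta$ as $K\to\infty$ if and only if $A=o(K)$. It equals one once $K$ and $A/K$ exceed a constant. For sufficiently large $A\leq K$, its excess over $\delta$ has order $\sqrt{A/K}$, up to a factor $\log^2K$. The exact threshold rests on a Gaussian coupling for sums of i.i.d.\ binary vectors with expected maximum-norm error $O((AK)^{1/4})$, with no logarithm and no covariance assumption. As an application, for any workload and fixed $\varepsilon>0$, a shared panel misdecides certified resolutions of total mass at least $1/2+\varepsilon$ with probability at most $\delta+o(1)$.
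\end{abstract}

\section{Introduction}\label{sec:intro}

A panel is often convened once and then asked many questions. Its errors are then dependent, because an evaluator who reads one task unusually may read others in the same way. A guarantee for each decision does not say how often the panel makes a damaging combination of errors.

Lago, Castellana, and Nem\v{s}e~\cite{ads} model panel decisions as \emph{aggregate disambiguation systems} (ADSs). Their vote matrix has i.i.d.\ evaluator rows and one column per frozen resolution. Since the law of a row is unrestricted, they use only the marginal law of each column, and combine columns by the union bound or Markov's inequality. These steps are valid for arbitrarily dependent events.

We ask whether the errors of a shared panel can in fact be arbitrarily dependent. To test this, suppose that a failure requires a \emph{quorum} of wrong decisions, and that any two quorums overlap. How likely is a failure when each decision is wrong with probability at most $\delta$? Equivalently, how much probability can a set of panels carry if every two of them make a common mistake? The panels that err on one fixed resolution can carry $\delta$.

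The answer depends on the number of resolutions per evaluator. When that ratio is small, one fixed resolution is essentially the worst case, whatever the row law. When it is a large constant, there are certified dockets on which every two panels make a common mistake. Throughout, a mistake means disagreement with the declared population, and no semantic truth is involved.

\subsection{Relation to prior work}

The neighboring results differ mainly in what they assume about the joint law of the errors.

\paragraph{Dependence in judge panels.}
Kohli~\cite{kohli} and He and Yu~\cite{heyu} study correlated errors among the judges of one item. We keep the judges independent, as in~\cite{ads}, and study dependence across items. Our quorums are sets of resolutions.

\paragraph{Intersecting families and quorum systems.}
Independent events of probability at most $\delta\leq1/2$ cover a quorum with probability at most $\delta$. This is the product-measure form of the Erd\H{o}s--Ko--Rado theorem~\cite{ekr,fishburn}. Without independence, the relevant quantity is the load of the quorum system, which is small for projective planes~\cite{naorwool}. Panel errors belong to neither setting. They are thresholded coordinates of one sum of independent vectors.

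\paragraph{Combining dependent tests.}
Under arbitrary dependence, the median of several $p$-values needs a correction factor of about two~\cite{ruger}. Ristl et al.\ show that a one-sided two-out-of-three test needs no correction for jointly Gaussian statistics~\cite{ristl}. The extension to every quorum system follows directly from Gaussian isoperimetry~\cite{borell}, and we claim no novelty for that step. Our subject is the range of $(K,A)$ in which it survives for finite panels.

\paragraph{Gaussian approximation.}
For worst-case binary rows, the general maximum-norm Yurinskii bound~\cite[Corollary~2.3]{cmu} and the Wasserstein bound of Eldan, Mikulincer, and Zhai~\cite[Theorem~1]{emz} both require $A=o(\sqrt K)$. Higher-order Yurinskii couplings are developed in~\cite{cmu2}. Approximations over rectangles permit far larger dimensions~\cite{cckk}, but a quorum error can be a union of exponentially many rectangles.

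We take from~\cite{emz} the idea of embedding each summand in a martingale and comparing the total quadratic variation with its mean. We then steer the Gaussian side with a barrier potential, in the manner of spectral sparsification~\cite{bss} and of the regularization proof~\cite{pv} of Spencer's theorem~\cite{spencer}. This avoids the logarithm that a union bound over columns would cost.

\subsection{Contributions and organization}

For a fixed voting threshold, fixed $\delta<1/2$, and i.i.d.\ evaluator rows, we obtain:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item the exact range $A=o(K)$ in which pointwise certificates control every quorum error with asymptotically no loss, and the size of the loss up to logarithms;
\item a maximum-norm Gaussian coupling that is accurate throughout this range; and
\item a bound on misdecided workload mass above one half that does not depend on the number of resolutions.
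\end{enumerate}
Section~\ref{sec:method} defines the estimand and states the theorems. Section~\ref{sec:benchmarks} gives exact benchmarks, Section~\ref{sec:workload} treats workloads, and Section~\ref{sec:discussion} discusses limitations. The appendices prove the theorems.

\section{Methodology}\label{sec:method}

\subsection{System and estimand}

Fix $A$ frozen resolutions and an inclusive threshold $\tau\in(0,1)$. An evaluator episode returns a row of votes with an arbitrary law $\nu$ on $\{0,1\}^A$. A panel consists of independent rows $Y_1,\ldots,Y_K\sim\nu$. Put $\mu_a=\E Y_{1,a}$ and $q_K=\lceil\tau K\rceil$. The population accepts column $a$ when $\mu_a\geq\tau$, and the panel accepts it when $\sum_bY_{b,a}\geq q_K$.

Let $\calE$ be the random set of columns on which the two decisions differ, and let $e_K(a)=\Prob(a\in\calE)$. This is the pointwise panel error of~\cite{ads}. We call $\nu$ \emph{$(K,\delta)$-resolved} if $e_K(a)\leq\delta$ for every $a$.

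\begin{definition}[Quorum Error]
A quorum system is a non-empty family $\calQ$ of non-empty subsets of $\{1,\ldots,A\}$, any two of which intersect. A quorum error is the event that $Q\subseteq\calE$ for some $Q\in\calQ$. Define
\[
\Gamma_\delta(K,A)=\sup_{\nu,\calQ}\Prob(\text{quorum error}),
\]
where $\nu$ ranges over $(K,\delta)$-resolved row laws and $\calQ$ over quorum systems.
\end{definition}

The quorum system may depend on $\nu$, but it is fixed before the panel is drawn. Adding an identically zero column shows that $\Gamma_\delta(K,A)$ is non-decreasing in $A$.

\subsection{The reuse threshold}

\begin{theorem}[Quorum-error threshold]\label{thm:main}
Fix $\tau\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $c,C>0$, depending only on $(\tau,\delta)$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For all $K,A\geq1$,
\[
\Gamma_\delta(K,A)\leq\delta+C\min\left\{\Bigl(\frac AK\Bigr)^{1/8},\ \sqrt{\frac AK}\,\log^2(2K)\right\}.
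\]
\item If $\min\{K,A\}\geq C$, then $\Gamma_\delta(K,A)\geq\delta+c\min\{1,\sqrt{A/K}\}$.
\item If $K\geq C$ and $A\geq CK$, then $\Gamma_\delta(K,A)=1$.
\end{enumerate}
Consequently, along any sequence with $K\to\infty$, we have $\Gamma_\delta(K,A)\to\delta$ if and only if $A/K\to0$.
\end{theorem}

The first bound in (i) locates the threshold without a logarithmic gap. The second shows that the exponent $1/2$ in (ii) is correct. The lower bounds come from a catalogue of evaluators in which every two panels over-accept a common resolution. Appendix~\ref{app:lower} constructs it.

\subsection{Gaussian comparison}

The upper bound replaces the vote counts by a Gaussian vector, for which isoperimetry gives the value $\delta$. A single column can determine whether a quorum is complete, so we need the replacement to be accurate in every coordinate at once.

\begin{theorem}[Maximum-norm coupling]\label{thm:coupling}
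Let $S$ be a sum of $K$ i.i.d.\ random vectors in $\{0,1\}^A$. Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that
\[
\E\|S-\E S-G\|_\infty\leq C(AK)^{1/4},
\]
where $C$ is an absolute constant.
\end{theorem}

The error is $o(\sqrt K)$ whenever $A=o(K)$, and this range cannot be enlarged (Remark~\ref{rem:range}). The proof reveals all rows gradually. At each moment it chooses the Gaussian increment to follow most closely those columns whose accumulated error is nearest a barrier. Appendix~\ref{app:coupling} gives the construction, and Appendix~\ref{app:upper} deduces Theorem~\ref{thm:main}(i).

\section{Exact Benchmarks}\label{sec:benchmarks}

\subsection{Marginal information alone}

Take a projective plane of prime order $r\geq1/\delta$, with its $A=r^2+r+1$ points as columns and its lines as quorums. A uniformly random line contains each point with probability $(r+1)/A\leq\delta$, and it always contains a quorum. Thus marginal error bounds give no guarantee at some $A=O(\delta^{-2})$. Theorem~\ref{thm:main} shows that the error set of a large panel cannot have this law, even approximately. Table~\ref{tab:regimes} compares the three models.

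\begin{table}[htbp]
\centering\small
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Model for the errors & Worst-case probability of a quorum error\\
\midrule
Independent across columns & $\delta$ for every $A$\\
Arbitrarily dependent & One, already at some $A=O(\delta^{-2})$\\
Shared i.i.d.\ rows, large $K$ & $\delta+o(1)$ when $A=o(K)$; one when $A\geq CK$\\
\bottomrule
\end{tabularx}
\caption{Three dependence models with the same pointwise tolerance $\delta<1/2$.}
\label{tab:regimes}
\end{table}

\subsection{Disjoint failure sets}\label{subsec:disjoint}

Pairwise intersection is necessary. Suppose that a family of failure sets has $n$ disjoint non-empty members. Let each evaluator cast one common vote within each of them, independently across the $n$ sets. For large $K$ the means can be chosen to make each pointwise error exactly $\delta$ (Lemma~\ref{lem:boundary}). One of these sets is then wholly misdecided with probability $1-(1-\delta)^n$, which exceeds $\delta$ for $n\geq2$.

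\subsection{Complement-symmetric rows}

For one class of row laws there is no loss at any size. The extremal examples must therefore lie outside this class.

\begin{proposition}[Exact symmetric case]
Let $\tau=1/2$ and let $K$ be odd. Suppose that a row equals a fixed vector $y^0$ with probability $\alpha>0$, and is otherwise drawn from a law invariant under complementing all votes. Then all columns have the same error $e_K$. For every $A$ and every quorum system, a quorum error has probability at most $e_K$.
\end{proposition}

\begin{proof}
The vector of population decisions is $y^0$. Code a vote as $+1$ when it disagrees with $y^0$ and as $-1$ otherwise. Condition on the number $j$ of rows from the first mixture component, and on the other $n=K-j$ rows up to sign. Those rows are $\epsilon_bx_b$, with $\epsilon$ uniform on $\{\pm1\}^n$. Column $a$ is wrong exactly when $\sum_b\epsilon_bx_{b,a}\geq j+1$. Put $r=(K-1)/2-j$. If $r<0$, no column is wrong. Otherwise each column is wrong for exactly $\sum_{i\leq r}\binom ni$ sign vectors.

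Two sign vectors that cause quorum errors have a wrong column in common. Adding the two inequalities shows that they agree in at least $j+1$ places, so their Hamming distance is at most $n-j-1=2r$. By Kleitman's theorem~\cite{kleitman}, a subset of the $n$-cube of diameter at most $2r<n$ has at most $\sum_{i\leq r}\binom ni$ points. Average over the conditioning.
\end{proof}

\section{Applied Case: One Panel for a Whole Workload}\label{sec:workload}

Let resolutions be indexed by units $u$ with a declared generator law $\pi$. As in~\cite{ads}, the vote is a jointly measurable function of the evaluator episode and the unit. One panel of $K$ i.i.d.\ episodes decides every unit. Let
\[
F=\pi\{u:\ e_K(u)\leq\delta\text{ and the panel misdecides }u\}.
\]
The Tonelli--Markov argument gives $\Prob(F\geq\xi)\leq\delta/\xi$, which is nearly $2\delta$ for $\xi$ just above one half. For large panels the factor two disappears.

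\begin{corollary}[Majority of a workload]\label{cor:workload}
Fix $\tau\in(0,1)$ and $\delta\in(0,1/2)$. For every generator law, evaluator law, and $\varepsilon\in(0,1/2]$,
\[
\Prob\Bigl(F\geq\frac12+\varepsilon\Bigr)\leq\delta+\frac{C\log^{5/2}(2K)}{\varepsilon\sqrt K},
\]
where $C$ depends only on $(\tau,\delta)$.
\end{corollary}

\begin{proof}
Independently of the panel, draw $A=\lceil\varepsilon^{-2}\log(2K)\rceil$ i.i.d.\ units from $\pi$. Replace each unit with $e_K(u)>\delta$ by a zero column. Given the units, the row law is $(K,\delta)$-resolved, so a strict majority of columns is wrong with probability at most $\Gamma_\delta(K,A)$. Given instead a panel with $F\geq1/2+\varepsilon$, Hoeffding's inequality shows that a strict majority is wrong except with probability $e^{-2A\varepsilon^2}\leq(2K)^{-2}$. Hence $\Prob(F\geq1/2+\varepsilon)\leq\Gamma_\delta(K,A)+(2K)^{-2}$. Apply Theorem~\ref{thm:main}(i).
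\end{proof}

For a $(K,\delta,\beta)$-resolvable problem, the units with $e_K(u)>\delta$ have mass at most $\beta$. The same bound then applies to a total misdecided mass of at least $1/2+\beta+\varepsilon$.

The value one half cannot be lowered. With $n$ equally weighted blocks, Section~\ref{subsec:disjoint} gives $\Prob(F\geq1/n)=1-(1-\delta)^n$. Markov's inequality is therefore correct to first order in $\delta$ at $\xi=1/2,1/3,\ldots$.

\section{Discussion}\label{sec:discussion}

Independence between evaluators constrains the joint law of panel errors even when nothing is assumed within a row. For quorum errors the constraint is asymptotically as strong as independence between columns, provided that $A=o(K)$. Once $A/K$ is a large constant it gives no protection in the worst case. Workload mass behaves better than a general quorum system because a small sample of columns estimates it.

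The constants in Theorem~\ref{thm:main} are not evaluated, so the theorem is not a numerical certificate for small panels. The upper bounds concern i.i.d.\ episodes. They do not cover sampling without replacement or random state shared between rows. A factor $\log^2(2K)$ separates the two bounds on the excess, and we do not know whether the lower bound has the exact order. The worst-case tail of $F$ at general masses below one half also remains open.

\clearpage
\appendix
\section*{Appendices: Proofs and Technical Results}

\section{Notation Summary}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$K,\ A$ & Panel size and number of columns\\
$\Phi,\ \bar\Phi$ & Standard normal distribution function and upper tail\\
$z,\ \sigma$ & $\Phi^{-1}(1-\delta)>0$ and $\sqrt{\tau(1-\tau)}$\\
$|\cdot|,\ \mathbf e_a$ & Euclidean norm and $a$th coordinate vector\\
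$\|\cdot\|_{S_p}$ & Schatten norm; $S_1$ is the trace norm and $S_2$ the Frobenius norm\\
$\langle\cdot\rangle$ & Quadratic variation, or bracket\\
$c,\ C,\ O(\cdot)$ & Constants that may change between occurrences\\
\bottomrule
\end{tabular}
\end{center}
Constants are absolute in Appendix~\ref{app:coupling}. Elsewhere they depend only on $(\tau,\delta)$ unless stated otherwise.

\section{Gaussian Couplings of the Vote Counts}\label{app:coupling}

\subsection{Martingale Embedding}

Let $\nu$ be the law of one summand. Run the neutral Wright--Fisher diffusion $\theta_t$ on the probability vectors over $\{0,1\}^A$, started at $\nu$~\cite[Chapter~10]{ek}. It is a continuous martingale with
\[
d\langle\theta(x),\theta(x')\rangle_t=\theta_t(x)\bigl(\mathbf 1[x=x']-\theta_t(x')\bigr)\,dt.
\]
It\^o's formula gives $\E[\theta_t(x)(1-\theta_t(x))]\leq e^{-t}$. Hence $\theta_\infty$ is a point mass, and by the martingale property its location has law $\nu$.

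Let $y_t$ and $J_t$ be the mean vector and covariance matrix of $\theta_t$. Then $y_\infty\sim\nu$ and $d\langle y\rangle_t=J_t\,dt$. Since $J_t+y_ty_t^\top$ is a martingale, $\E J_t=e^{-t}J_0$. The entries of $J_t$ satisfy $|J_{t,al}|\leq(J_{t,aa}+J_{t,ll})/2\leq1$, so $\E|J_{t,al}|\leq e^{-t}$.

Take $K$ independent copies, indexed by $b$, and put
\[
R_t=\sum_b(y^b_t-y_0),\qquad V_t=\sum_bJ^b_t,\qquad \Sigma_t=\E V_t=Ke^{-t}J_0,\qquad \Delta_t=V_t-\Sigma_t.
\]
We may identify $R_\infty$ with $S-\E S$. After enlarging the probability space, $dR_t=V_t^{1/2}dB_t$ for a standard Brownian motion $B$ in $\mathbb R^A$. Let $L_t$ be any predictable matrix process with $L_tL_t^\top=\Sigma_t$. The martingale $\int L_t\,dB_t$ has a deterministic bracket, so by L\'evy's characterization
\begin{equation}\label{eq:G}
G=\int_0^\infty L_t\,dB_t\sim\mathcal N(0,KJ_0).
\end{equation}

Each entry of $\Delta_t$ is a sum of $K$ independent centered variables. The Marcinkiewicz--Zygmund inequality gives $\E\Delta_{t,al}^8\leq CK^4\E J_{t,al}^8\leq CK^4e^{-t}$. By Jensen's inequality,
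\begin{equation}\label{eq:Lambda}
\Lambda_t=\Bigl(\sum_{a,l}\Delta_{t,al}^8\Bigr)^{1/8}
\qquad\text{satisfies}\qquad
\E\int_0^\infty\Lambda_t\,dt\leq CA^{1/4}K^{1/2}.
\end{equation}

\subsection{Steering the Gaussian Increments}

The right-hand side of the next lemma does not depend on the weights. This will allow us to choose them from the observed past.

\begin{lemma}[Weighted Square Roots]\label{lem:roots}
Let $V,\Sigma$ be positive semidefinite $A\times A$ matrices and put $\Delta=V-\Sigma$. Let $r_a>0$ with $\sum_ar_a\leq1$. There is a matrix $L=L(V,\Sigma,r)$, Borel in its arguments, such that $LL^\top=\Sigma$ and
\[
\sum_ar_a^{5/4}\bigl|\mathbf e_a^\top(V^{1/2}-L)\bigr|^2\leq\Bigl(\sum_{a,l}\Delta_{al}^8\Bigr)^{1/8}.
\]
\end{lemma}

\begin{proof}
Let $P=\operatorname{diag}(r)$ and $W=P^{5/8}$. Write the polar decomposition $WV^{1/2}=(WVW)^{1/2}O$, with a Borel choice of the orthogonal matrix $O$. Set $L=W^{-1}(W\Sigma W)^{1/2}O$, so that $LL^\top=\Sigma$.

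The Powers--St{\o}rmer inequality~\cite{ps} states that $\|X^{1/2}-Y^{1/2}\|_{S_2}^2\leq\|X-Y\|_{S_1}$ for positive semidefinite $X,Y$. The left-hand side in the lemma therefore equals
\[
\bigl\|(WVW)^{1/2}-(W\Sigma W)^{1/2}\bigr\|_{S_2}^2\leq\|W\Delta W\|_{S_1}.
\]
Since $\|P^{1/4}\|_{S_4}\leq1$, H\"older's inequality for Schatten norms gives
\[
\|W\Delta W\|_{S_1}\leq\|P^{3/8}\Delta P^{3/8}\|_{S_2}=\Bigl(\sum_{a,l}(r_ar_l)^{3/4}\Delta_{al}^2\Bigr)^{1/2}.
\]
Apply the scalar H\"older inequality with exponents $4/3$ and $4$, using $\sum_{a,l}r_ar_l\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
For $d\in\mathbb R^A$ and $u>\|d\|_\infty$, define
\[
\Psi(u,d)=u+\frac K3\sum_a\bigl[(u-d_a)^{-3}+(u+d_a)^{-3}\bigr],
\qquad
\psi(d)=\min_{u>\|d\|_\infty}\Psi(u,d).
\]
Then $\psi(d)\geq\|d\|_\infty$, and taking $u=(AK)^{1/4}$ gives $\psi(0)\leq\frac53(AK)^{1/4}$. The unique minimizer $u(d)$ is continuous in $d$ and satisfies
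\[
K\sum_a\bigl[(u(d)-d_a)^{-4}+(u(d)+d_a)^{-4}\bigr]=1.
\]
Put $g_a=u(d)-|d_a|$ and $r_a(d)=Kg_a^{-4}$. Thus $\sum_ar_a(d)\leq1$ and $g_a\geq K^{1/4}\geq1$.

If $\|d'-d\|_\infty\leq1/2$, then $u(d)\pm d'_a\geq g_a/2$. On this cube, the function $d'\mapsto\Psi(u(d),d')$ has first partial derivatives bounded by $16$ and a diagonal Hessian with
\begin{equation}\label{eq:hessian}
0\leq\partial_a^2\Psi(u(d),d')\leq8K(g_a/2)^{-5}=256K^{-1/4}r_a(d)^{5/4}.
\end{equation}

We construct $L_t$ and the error process $D_t=\int_0^t(V_s^{1/2}-L_s)\,dB_s$ inductively. Let $T_0=0$. After time $T_j$, use
\[
L_t=L\bigl(V_t,\Sigma_t,r(D_{T_j})\bigr)
\]
until the time $T_{j+1}$, defined as the earlier of $T_j+1$ and the first later time at which $\|D_t-D_{T_j}\|_\infty=1/2$. From time $\lim_jT_j$ onward, set $L_t=\Sigma_t^{1/2}$. The process $L_t$ is predictable. It is bounded because $L_tL_t^\top=\Sigma_t$. Hence $D$ is continuous on $[0,\infty)$, which forces $T_j\to\infty$ almost surely.

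Apply It\^o's formula to $\Psi(u(D_{T_j}),D_t)$ on $[T_j,T_{j+1}]$. The stochastic integral has mean zero, since its integrand and the stopping times are bounded. By~\eqref{eq:hessian} and Lemma~\ref{lem:roots}, the drift is at most $128K^{-1/4}\Lambda_t$. Minimizing again over $u$ at time $T_{j+1}$ can only decrease $\Psi$. Therefore
\[
\E\psi(D_{T_{j+1}})\leq\E\psi(D_{T_j})+128K^{-1/4}\,\E\int_{T_j}^{T_{j+1}}\Lambda_t\,dt.
\]
The martingale $D$ is bounded in $L^2$ and converges to $S-\E S-G$, with $G$ as in~\eqref{eq:G}. Sum over $j$ and use Fatou's lemma and~\eqref{eq:Lambda} to obtain
\[
\E\|S-\E S-G\|_\infty\leq\tfrac53(AK)^{1/4}+CK^{-1/4}A^{1/4}K^{1/2}\leq C(AK)^{1/4}.\qedhere
\]
\end{proof}

\subsection{A Bound for Few Columns}

When $A$ is much smaller than $K$, a coordinatewise variant of the argument in~\cite{emz} is more accurate. It needs no steering.

\begin{proposition}[Auxiliary Coupling]\label{prop:aux}
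Let $S$ be as in Theorem~\ref{thm:coupling}, with $A\leq K$. Put $x=C\sqrt A\log^2(2K)$ for a sufficiently large absolute constant $C$. Then $S$ can be coupled with a centered Gaussian vector $G$ such that $\sd(G_a)\leq\sd(S_a)+x$ for every $a$ and
\[
\Prob(\|S-\E S-G\|_\infty>x)\leq2/K.
\]
\end{proposition}

\begin{proof}
Let $p=3\log(2K)\geq2$, which serves as both time horizon and moment order. With an independent Brownian motion $B'$, put
\[
\widetilde R_t=R_t+\sqrt A\,B'_t,\qquad \Omega_t=\Sigma_t+AI,\qquad H_t=\Omega_t^{-1/2}\Delta_t\Omega_t^{-1/2}.
\]
The bracket of $\widetilde R$ has derivative $V_t+AI=\Omega_t^{1/2}(I+H_t)\Omega_t^{1/2}$, which is positive definite. Define
\[
G_t=\int_0^t\Omega_s^{1/2}(I+H_s)^{-1/2}\Omega_s^{-1/2}\,d\widetilde R_s.
\]
Its bracket has the deterministic derivative $\Omega_t$. Thus $G=G_p$ is centered Gaussian, with $\sd(G_a)\leq\sd(S_a)+\sqrt{Ap}$. Since $|\sqrt{1+h}-1|\leq|h|$ for $h\geq-1$, the bracket of $D_t=\widetilde R_t-G_t$ has derivative
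\[
\Omega_t^{1/2}\bigl((I+H_t)^{1/2}-I\bigr)^2\Omega_t^{1/2}\preceq\Delta_t\Omega_t^{-1}\Delta_t.
\]

Fix $t$ and $a$. The $a$th diagonal entry on the right is $|\sum_b(\xi_b-\E\xi_b)|^2$, where the vectors $\xi_b=\Omega_t^{-1/2}J^b_t\mathbf e_a$ are independent. We have $|\xi_b|\leq1$ because $\Omega_t\succeq AI$. Cauchy--Schwarz gives $J\mathbf e_a\mathbf e_a^\top J\preceq J_{aa}J$ for positive semidefinite $J$, and hence
\[
\sum_b\E|\xi_b|^2\leq\tr(\Omega_t^{-1}\Sigma_t)\leq A.
\]
For independent centered Hilbert-space vectors of norm at most $2$ and total second moment at most $A$, the sum has $L^p$ norm at most $C(\sqrt{pA}+p)\leq Cp\sqrt A$~\cite[Theorem~4.1]{pinelis}. A continuous martingale $Z$ started at zero satisfies $\|Z_t\|_{L^p}\leq C\sqrt p\,\|\langle Z\rangle_t^{1/2}\|_{L^p}$~\cite{ck}. With Minkowski's inequality over $[0,p]$, these bounds give $\|D_{p,a}\|_{L^p}\leq Cp^2\sqrt A$. The same bound holds for $\sqrt A\,B'_{p,a}$.

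Markov's inequality and a union bound now show that $\|D_p-\sqrt A\,B'_p\|_\infty\leq Cp^2\sqrt A$ except with probability $Ae^{-p}\leq1/K$. Also $\E|R_\infty-R_p|^2\leq AKe^{-p}\leq1/K$, so $|R_\infty-R_p|\leq1$ except with probability $1/K$. The result follows from
\[
S-\E S-G=(R_\infty-R_p)+(D_p-\sqrt A\,B'_p).\qedhere
\]
\end{proof}

\section{Upper Bounds for Quorum Errors}\label{app:upper}

For a quorum system $\calQ$, define
\[
f(v)=\max_{Q\in\calQ}\min_{a\in Q}v_a,\qquad v\in\mathbb R^A.
\]
This function is $1$-Lipschitz for the maximum norm.

\begin{lemma}[Gaussian Quorums]\label{lem:gaussian}
Let $G$ be centered Gaussian with $\sd(G_a)\leq s$ for every $a$, where $s>0$. Then $\Prob(f(G)\geq ts)\leq\bar\Phi(t)$ for every $t>0$.
\end{lemma}

\begin{proof}
The quorums attaining $f(v)$ and $f(-v)$ share a column $a$, so $f(v)+f(-v)\leq v_a-v_a=0$. The events $f(G)>0$ and $f(-G)>0$ are therefore disjoint and equally likely. Thus $\Prob(f(G)\leq0)\geq1/2$.

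Write $G=Lg$ with $g$ standard Gaussian. The map $g\mapsto f(Lg)$ is $s$-Lipschitz for the Euclidean norm. By Gaussian isoperimetry~\cite{borell}, the $t'$-neighborhood of a set of measure at least $1/2$ has measure at least $\Phi(t')$. Hence $\Prob(f(G)\leq t's)\geq\Phi(t')$ for $t'>0$. Let $t'\uparrow t$.
\end{proof}

\begin{lemma}[Boundary Mean]\label{lem:boundary}
Let $h\in\{q_K,K-q_K+1\}$, and let $p^*$ solve $\Prob(\operatorname{Binomial}(K,p^*)\geq h)=\delta$. For $K\geq C$,
\[
h-Kp^*=z\sigma\sqrt K+O(1),\qquad \sqrt{Kp^*(1-p^*)}=\sigma\sqrt K+O(1).
\]
\end{lemma}

\begin{proof}
The solution exists and is unique because $1\leq h\leq K$. The event and its complement both have probability at least $\delta$, so Chebyshev's inequality gives $|h-Kp^*|\leq\sqrt{K/(4\delta)}$. Thus $p^*$ is within $O(K^{-1/2})$ of $\tau$ or $1-\tau$, which proves the second estimate. For $t=(h-Kp^*)/\sqrt{Kp^*(1-p^*)}$, the Berry--Esseen theorem gives $\bar\Phi(t)=\delta+O(K^{-1/2})$. Hence $t=z+O(K^{-1/2})$, which proves the first.
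\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $x\geq1$ and $\eta\geq0$. Suppose that every sum $S$ of $K$ i.i.d.\ vectors in $\{0,1\}^A$ can be coupled with a centered Gaussian $G$ such that $\sd(G_a)\leq\sd(S_a)+x$ for all $a$ and $\Prob(\|S-\E S-G\|_\infty>x)\leq\eta$. Then
\[
\Gamma_\delta(K,A)\leq\delta+\eta+Cx/\sqrt K.
\]
\end{lemma}

\begin{proof}
We may assume that $x/\sqrt K$ is smaller than a suitable constant, so that $K$ is large. Fix a resolved row law and a quorum system. Complement the columns that the population accepts. Column $a$ is then wrong exactly when its count reaches a value $h_a\in\{q_K,K-q_K+1\}$. Its mean is at most the corresponding $p_a^*$ of Lemma~\ref{lem:boundary}. Independently change zeros to ones, with a column-specific probability, so that each mean equals $p_a^*$. The rows remain i.i.d., and no count decreases.

Let $S$ be the sum of the modified rows. By Lemma~\ref{lem:boundary}, a quorum error implies $f(S-\E S)\geq z\sigma\sqrt K-C$. The probability of this event is at most
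\[
\eta+\Prob\bigl(f(G)\geq z\sigma\sqrt K-Cx\bigr).
\]
Moreover, $\sd(G_a)\leq\sigma\sqrt K+Cx$. Lemma~\ref{lem:gaussian} applies with some $t\geq z-Cx/\sqrt K>0$, and $\bar\Phi(t)\leq\delta+Cx/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $A>K$ the bound is trivial once $C$ is large. For $A\leq K$, Theorem~\ref{thm:coupling} and Markov's inequality verify the hypothesis of Lemma~\ref{lem:transfer} with $x=\sqrt K(A/K)^{1/8}$ and $\eta=C(A/K)^{1/8}$. Proposition~\ref{prop:aux} verifies it with $x=C\sqrt A\log^2(2K)$ and $\eta=2/K$.
\end{proof}

\section{Lower Bounds for Quorum Errors}\label{app:lower}

\subsection{A Catalogue With Common Errors}

For a binary column $y$ and a multiset $P$ of row indices, write $U_P(y)=\sum_{i\in P}(y_i-\tau)$, counting multiplicities.

\begin{lemma}[Common-Error Catalogue]\label{lem:catalogue}
For every $\lambda>0$ there is $C_\lambda$, depending only on $(\tau,\lambda)$, with the following property. For each integer $m\geq C_\lambda$, there is a binary matrix with $4m$ rows and at most $C_\lambda m$ columns such that:
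\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item every column has mean at most $\tau-\lambda/\sqrt m$;
\item for any multisets $P,P'$ of at most $m$ rows each, some column $y$ has $U_P(y)\geq0$ and $U_{P'}(y)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $P,P'$ and draw a column $y$ with independent Bernoulli$(\tau)$ entries. The variable $U=U_P(y)$ is centered, and expanding its fourth moment gives $\E U^4\leq(3+\sigma^{-2})(\E U^2)^2$. If $P$ is non-empty, the Cauchy--Schwarz and H\"older inequalities give
\[
\Prob(U\geq0)\geq\frac{(\E|U|)^2}{4\,\E U^2}\geq\frac{(\E U^2)^2}{4\,\E U^4}\geq c_1:=\frac1{4(3+\sigma^{-2})}.
\]
For empty $P$ the probability is one. Increasing events of independent bits are positively correlated~\cite{harris}, so $U_P(y)$ and $U_{P'}(y)$ are both non-negative with probability at least $c_1^2$.

Choose a set $I$ of $2m$ rows containing all elements of $P$ and $P'$. By Chebyshev's inequality, $U_I(y)>\sqrt m/c_1$ has probability at most $c_1^2/2$. The other $2m$ entries are independent of those in $I$. By the central limit theorem, their centered sum is at most $-(4\lambda+1/c_1)\sqrt m$ with probability at least some $c_2>0$, once $m$ is large. With probability at least $c_3=c_1^2c_2/2$, the column therefore satisfies (a) and serves the pair $(P,P')$ in (b).

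There are $\binom{5m}m^2\leq2^{10m}$ pairs. Draw $\lceil7m/c_3\rceil$ independent columns and discard those violating (a). The probability that some pair is not served is at most $2^{10m}e^{-7m}<1$.
\end{proof}

By (b), the sets $Q(P)=\{\text{columns }y:U_P(y)\geq0\}$, for $|P|\leq m$, form a quorum system.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Apply Lemma~\ref{lem:catalogue} with $m=K$ and $\lambda=\sqrt{\log(1/\delta)/2}$. Let $\nu$ be the law of a uniform row. The population rejects every column, and Hoeffding's inequality gives $e_K(a)\leq e^{-2\lambda^2}=\delta$. The panel $P$ has error set exactly $Q(P)$, so a quorum error is certain. Monotonicity in $A$ completes the proof.
\end{proof}

\subsection{Dilution by Unanimous Rows}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the catalogue of Lemma~\ref{lem:catalogue} with $\lambda=1$ and a large integer $m\leq K$, to be fixed below. Put $\rho=m/(2K)$. Let $p^*$ be given by Lemma~\ref{lem:boundary} with $h=q_K$, so that $p^*<\tau$ for large $K$. Define $p_0$ by
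\[
(1-\rho)p_0+\rho(\tau-m^{-1/2})=p^*.
\]
Then $p_0=\tau+O(K^{-1/2})$, which lies in $(0,1)$. With probability $\rho$, an evaluator returns a uniform catalogue row. Otherwise it casts one Bernoulli$(p_0)$ vote on all columns. Every column has mean at most $p^*$, so this law is $(K,\delta)$-resolved.

Let $P$ be the multiset of catalogue rows in the panel, and let $N=|P|$. Let $T$ be the sum, over the other rows, of the common vote minus $\tau$. Column $y$ is wrong exactly when $T+U_P(y)\geq0$. A quorum error occurs if $T\geq0$ and $N\leq m$, since then $\calE\supseteq Q(P)$. It also occurs if $T\geq N$, since then every column is wrong. Hence
\begin{equation}\label{eq:lower}
\Prob(\text{quorum error})\geq\Prob(T\geq0)-\Prob(0\leq T<N,\ N>m).
\end{equation}

Counting catalogue rows as zero, $T$ is a sum of $K$ bounded i.i.d.\ variables, with
\[
\E T=-z\sigma\sqrt K+\tfrac12\sqrt m+O(1),\qquad
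\operatorname{Var}T=K\sigma^2\bigl(1-\rho+O(K^{-1/2})\bigr).
\]
The Berry--Esseen theorem gives
\[
\Prob(T\geq0)=\bar\Phi\Bigl(z-\frac1{2\sigma}\sqrt{\frac mK}\Bigr)+O\Bigl(\frac mK+\frac1{\sqrt K}\Bigr).
\]

Given $N=n\leq K/2$, the variable $T$ is a shifted $\operatorname{Binomial}(K-n,p_0)$, whose atoms have mass at most $C/\sqrt K$. Thus $\Prob(0\leq T<n\mid N=n)\leq Cn/\sqrt K$. This bound is trivial for $n>K/2$. On $\{N>m\}$ we have $N\leq4(N-m/2)^2/m$. Since $N$ has mean $m/2$ and variance at most $m/2$, it follows that $\E[N\mathbf 1\{N>m\}]\leq2$. The last term of~\eqref{eq:lower} is therefore $O(K^{-1/2})$, and
\[
\Prob(\text{quorum error})\geq\delta+c\sqrt{\frac mK}-C\Bigl(\frac mK+\frac1{\sqrt K}\Bigr).
\]
Choose $m=\lfloor c_0\min\{A,K\}\rfloor$, with $c_0$ so small that the catalogue has at most $A$ columns and $Cm/K\leq(c/4)\sqrt{m/K}$. When $\min\{A,K\}$ is large, we also have $C/\sqrt K\leq(c/4)\sqrt{m/K}$. This proves (ii).
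\end{proof}

It remains to deduce the final assertion of Theorem~\ref{thm:main}. One column of mean $p^*$ shows that $\Gamma_\delta(K,A)\geq\delta$ for large $K$. Part (i) then gives $\Gamma_\delta(K,A)\to\delta$ when $A/K\to0$. If $A/K$ stays away from zero along a subsequence, then $A\to\infty$ along it, and part (ii) excludes convergence to $\delta$.

\begin{remark}[Range of the Coupling]\label{rem:range}
Suppose that $K\to\infty$ and that the expected error in Theorem~\ref{thm:coupling} could be made $o(\sqrt K)$ uniformly over row laws. Markov's inequality and Lemma~\ref{lem:transfer} would give $\Gamma_\delta(K,A)\leq\delta+o(1)$. By Theorem~\ref{thm:main}(ii), this forces $A=o(K)$.
\end{remark}

\end{document}
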